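\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf A fourth-root law for safe tube-based path-following among slightly slower obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot must follow a path inside a tube of radius $R$ and keep a distance $\lambda$ from $N$ point obstacles. The obstacles start at distance at least $R$, their positions are measured exactly, and they may react to the robot. They and the reference point on the path move at most $1-\eps$ times as fast as the robot can. We determine how large $R/\lambda$ must be, up to a logarithmic factor in the exponent. In each fixed dimension $n\ge2$, we construct a controller that succeeds when $R/\lambda\ge(2N)^{C\eps^{-1/4}\log^{5/4}(2/\eps)}$. It needs no prediction and applies to a double integrator with a bounded disturbance of unknown size. Conversely, for small $\eps$ and $N\ge1/\eps$, no controller is safe when $R/\lambda\le N^{c\eps^{-1/4}}$, even if it abandons the path. The smallest workable tube thus grows polynomially in $N$, with degree $\eps^{-1/4+o(1)}$ as $\eps\to0$.
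\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that move among people or vehicles are often only slightly faster than what they must avoid. Before designing a controller for this situation, one would like to know how much room is needed for safety and path-following to be compatible at all.

\subsection{Obstacle avoidance}

Nunes \emph{et al.} \cite{nunes} combine vector field guidance \cite{rezende}, a barrier function \cite{ames} built from a smooth distance to $N$ moving points, and a tube around a nominal trajectory. Their formulation has four natural parameters: the number of points, the safety distance, the tube radius and the speed. However, their avoidance law does not limit the speed of the robot, and convergence to the path is asserted only when it is safe. Whether a speed-limited robot can meet both goals for given values of these parameters is left open.

In this work, we keep their obstacle model and their division into a nominal and a robust controller, and we answer this question for a small speed advantage.

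\subsection{Evasion from many pursuers}

Chernous'ko \cite{chernousko} proved that an evader with any speed advantage can avoid finitely many pursuers while staying near a prescribed motion. Abrahamsen \emph{et al.} \cite{abrahamsen} extended evasion to countably many pursuers, and the subject remains active \cite{ibragimov}. The constructions in \cite{chernousko,abrahamsen} give each pursuer its own length scale, so their bounds on $R/\lambda$ are at least exponential in $N$.

Better quantitative bounds are known for a fast robber on a square grid. Balister \emph{et al.} \cite{balister} showed that, for a very large speed ratio, a grid of side $m$ requires $\exp(\Omega(\log m/\log\log m))$ cops. Gillott \cite{gillott} improved the bounds for this game, and obtained the first sublinear upper bound. These works concern speed ratios of at least two. We borrow from \cite{balister} the idea of nested scales, with a smaller number of nearby pursuers tolerated at each smaller scale.

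We are not aware of an earlier determination of the order of the degree of $R/\lambda$ in $N$ when the speed ratio tends to one.

\subsection{Robustness}

A tube-based controller plans for an undisturbed copy of the system and keeps the real system close to it \cite{mayne,nunes}. For the second task we use a standard funnel law \cite{ilchmann}, which does not need the disturbance bound. No novelty is claimed for this layer.

\subsection{Contributions}

Under Assumption \ref{as:main} below, the contributions are:
\begin{itemize}
\item A controller for which the required $R/\lambda$ is polynomial in $N$, of degree $O(\eps^{-1/4}\log^{5/4}(2/\eps))$ (Theorem \ref{th:upper});
\item A strategy for the obstacles which shows, for small $\eps$ and $N\ge1/\eps$, that every controller needs degree $\Omega(\eps^{-1/4})$ (Theorem \ref{th:lower});
\item Hence the sharp power $1/4$, the same in every fixed dimension $n\ge2$ (Theorem \ref{th:law}).
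\end{itemize}

The power arises from a trade-off. At each scale, the robot can either turn its escape direction by an angle $\alpha$ or leave behind a fraction $\delta$ of the obstacles. Our two constructions meet at $\alpha\delta\approx\sqrt\eps$. A complete maneuver uses about $1/\alpha+1/\delta$ scales, and this is smallest when $\alpha\approx\delta\approx\eps^{1/4}$.

\section{Problem statement}

The \textbf{practical system} is
\begin{equation}
\dot p=v,\qquad \dot v=a+a_d,\qquad p\in\mathbb R^n,\quad n\ge2,
\label{eq:system}
\end{equation}
with input $a$ and a disturbance $\|a_d\|\le\bar a$, where $\bar a$ is unknown. The controller must maintain $\|v\|\le v_m$. The obstacles are points $o_1(t),\dots,o_N(t)$, and $p_c(t)$ is a reference point that travels along the target path, which may be time-varying.

\begin{assumption}\label{as:main}
The trajectories $o_i$ and $p_c$ are Lipschitz with constant $(1-\eps)v_m$, where $0<\eps<1$. The robot starts at rest at $p_c(0)$, and $\|o_i(0)-p_c(0)\|\ge R$ for all $i$. It knows $N$, $\eps$, its own state, and the current positions $o_i(t)$ and $p_c(t)$.
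\end{assumption}

The obstacles may react to the robot, and they may overlap one another.

\begin{problem}[Path-following]\label{pr:follow}
Ensure $\|p(t)-p_c(t)\|\le R$ for all $t\ge0$.
\end{problem}

\begin{problem}[Safety]\label{pr:safe}
Ensure $\|p(t)-o_i(t)\|\ge\lambda$ for all $i$ and all $t\ge0$.
\end{problem}

Let $R^*(N,\eps)$ be the infimum of the ratios $R/\lambda$ for which one causal controller solves both problems for all admissible obstacles, references and disturbances. We estimate it in three parts.
\begin{itemize}
\item First, we control a nominal point $\bar p$ whose velocity can be chosen freely under a speed limit.
\item Next, we make \eqref{eq:system} follow this point.
\item Last, we construct obstacles that defeat every controller.
\end{itemize}

Logarithms are natural. The letters $c,C$ denote positive constants that depend at most on $n$ and may change from line to line. In each section, $\eta>0$ is smaller than a constant depending only on $n$.

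\section{Nominal control}

We begin with a discrete game. A \emph{state} consists of points $y_1,\dots,y_M\in\mathbb R^n$, the positions of the robot relative to $M$ obstacles. In one \emph{step}, vectors $d_i$ with $\|d_i\|\le1-\eta$ are revealed, the robot chooses a unit vector $u$, and
\[
y_i\ \leftarrow\ y_i+u-d_i .
\]
A step moves each point by less than $2$, and increases each $u\cdot y_i$ by at least $\eta$. Put
\[
L=\log(1/\eta),\qquad \delta=c_0(\eta/L)^{1/4},
\]
where $c_0$ is a small absolute constant fixed in the next proof.

\subsection{Turning}

Suppose that a group of obstacles is behind the robot. The following lemma turns the direction of escape while keeping a fraction $\delta$ of the group far away.

\begin{lemma}[Turning]\label{lem:turn}
Let $e,f$ be orthonormal, $0<\alpha\le\delta$, and $e_t=e+\alpha tf$. Let $B$ be a nonempty set of points with $e\cdot y_i\ge8r$ and $\|y_i\|\le r'$, where $r\ge\eta^{-2}$. In at most $Cr'/\eta$ steps, the robot can reach a state in which at least $\delta|B|$ points of $B$ satisfy $e_1\cdot y_i\ge r$. In every state on the way, at least $\delta|B|$ points of $B$ satisfy $\|y_i\|\ge r/2$.
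\end{lemma}

\begin{proof}
Only points of $B$ are considered. Let $w$ be a median of the initial numbers $-\alpha f\cdot y_i$. If $w\le4r$, half of the points already have $e_1\cdot y_i\ge4r$. Otherwise put $H=w/4\in(r,r']$.

\emph{Step 1: the potential.} For $t\in[-2,1]$, let $X_i(t)=e_t\cdot y_i/H$, and let $Q(t)$ be the $\lceil\delta|B|\rceil$-th largest of these numbers. Thus at least $\delta|B|$ of them are $\ge Q(t)$, and fewer than $\delta|B|$ are $>Q(t)$. The robot stops when $Q(1)\ge1$. Define
\begin{align*}
S(t)&=\frac1{|B|}\sum_i\exp\min\{X_i(t),4\},\\
\Psi(t)&=\log S(t)+(t+2)^2,\qquad \Phi(b)=\min_{b\le t\le1}\Psi(t),\\
P(b)&=\max\{0,\exp(L(2-Q(b)))-\eta\}\quad(b>-2),
\end{align*}
and $P(-2)=0$. Note that $P(b)=0$ exactly when $b=-2$ or $Q(b)\ge3$. The potential is
\[
\Xi=\max_{-2\le b\le1}\big(\Phi(b)-P(b)\big).
\]
The function being maximized is upper semicontinuous. From now on, $b$ is its largest maximizer, $\phi=\Phi(b)$ and $\Pi=P(b)$.

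Initially, for each $t$, at least half of the points have $X_i(t)\ge-4t$. Hence $\Psi\ge4-\log2$, and $\Xi>3$. Before the robot stops, $S(1)\le\exp(1)+\delta\exp(4)\le3$, so $\Xi\le\phi<11$.

Consider a state with $\Xi\ge3$ in which the robot has not stopped. We claim that $Q(b)\ge1$. If $b=-2$, this follows from $S(-2)\ge\exp(3)>3$. If $b>-2$, it follows from $\Pi<8$. Therefore at least $\delta|B|$ points have $e_b\cdot y_i\ge H$, and so $\|y_i\|\ge r/2$. It remains to find, in such a state, a step that increases $\Xi$ by $c\eta/H$.

\emph{Step 2: approximate convexity.} We have $Q(b)\le3$, since otherwise a slightly larger $b$ would also be a maximizer. Let $b_0$ be the largest zero of $P$ in $[-2,b]$. By continuity of $Q$, also $Q(b_0)\le3$.

Call a point \emph{regular} if $X_i(b_0)\le3$ and $X_i(1)\le3$. Since $X_i$ is affine, a regular point has $X_i\le3$ on $[b_0,1]$. Fewer than $2\delta|B|$ points are irregular. Let
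\[
S_0(t)=\frac1{|B|}\sum_{i\text{ regular}}\exp X_i(t),\quad \Psi_0=\log S_0+(t+2)^2 .
\]
The function $\log S_0$ is convex, and $\Psi_0\le\Psi$ on $[b_0,1]$. On $[b,1]$ we have $S\ge\exp(-6)$ and $S-S_0\le2\delta\exp(4)$. Thus, with $\kappa=2\delta\exp(11)$,
\begin{equation}
S_0\ge\exp(-7),\qquad \Psi_0\ge\phi-\kappa\qquad\text{on }[b,1].
\label{eq:approx}
\end{equation}

Let $T=\{t\in[b,1]:\Psi(t)\le\phi+\kappa\}$. Define probability weights on the regular points by $\omega_i(t)=\exp X_i(t)/(|B|S_0(t))$. For $s,t\in T$, put $\rho=\sum_i\sqrt{\omega_i(s)\omega_i(t)}\le1$. By \eqref{eq:approx},
\[
\log\frac1\rho+\frac{(s-t)^2}4=\frac{\Psi_0(s)+\Psi_0(t)}2-\Psi_0\Big(\frac{s+t}2\Big)\le2\kappa .
\]
Consequently,
\begin{equation}
(s-t)^2\le8\kappa,\qquad 1-\rho^2\le4\kappa .
\label{eq:close}
\end{equation}

\emph{Step 3: the heading.} Let $\hat e_t=e_t/\|e_t\|$ and $\bar d_t=\sum_i\omega_i(t)d_i$. We claim that some $u=\hat e_\tau$, with $\min T\le\tau\le\max T$, satisfies
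\begin{equation}
(u-\bar d_t)\cdot\hat e_t\ge\eta/2\qquad\text{for all }t\in T.
\label{eq:heading}
\end{equation}
For one $t$, the admissible $\tau$ form a closed interval containing $t$. By Helly's theorem on the line, it suffices to show that any two of these intervals meet.

If those of $s$ and $t$ are disjoint, some unit vector $u=a_1\hat e_s+a_2\hat e_t$ with $a_1,a_2\in[0,1]$ violates both inequalities. Put $z_i=a_1\omega_i(s)\hat e_s+a_2\omega_i(t)\hat e_t$. Adding the two violations with weights $a_1,a_2$ gives
\begin{equation}
1<(1-\eta)\sum_i\|z_i\|+(a_1+a_2)\eta/2 .
\label{eq:viol}
\end{equation}
Let $\sigma=a_1a_2\|\hat e_s-\hat e_t\|^2\le8\kappa\alpha^2$. Then $(a_1+a_2)^2=1+\sigma$, and
\[
\|z_i\|^2+\sigma\,\omega_i(s)\omega_i(t)=\big(a_1\omega_i(s)+a_2\omega_i(t)\big)^2 .
\]
The triangle inequality in the plane gives $(\sum_i\|z_i\|)^2+\sigma\rho^2\le1+\sigma$. By \eqref{eq:close}, $\sum_i\|z_i\|\le1+16\alpha^2\kappa^2\le1+\eta/4$. Since $a_1+a_2\le3/2$, this contradicts \eqref{eq:viol}. The robot takes a step with the heading \eqref{eq:heading}.

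\emph{Step 4: the gain.} The step changes each $X_i(t)$ by at most $3/H$. Since $\|u-\hat e_t\|\le\alpha|t-\tau|$, it also satisfies
\begin{equation}
\Delta X_i(t)\ge-\alpha^2(t-\tau)^2/H
\label{eq:loss}
\end{equation}
for every point. Let $t\in T$. The regular points remain below the cap $4$. Apply \eqref{eq:heading} and convexity of the exponential to them, and apply \eqref{eq:close} and \eqref{eq:loss} to the others. This yields
\[
\Delta S(t)\ge\frac{\exp(-7)\,\eta}{2H}-\frac{16\exp(4)\,\delta\kappa\alpha^2}H .
\]
The last term is $O(\delta^4/H)$, and $S\le\exp(4)$. Hence $\Psi(t)$ increases by at least $c_1\eta/H$, with $c_1$ absolute. For $t\in[b,1]\setminus T$, the new value is at least $\phi+\kappa-3/H\ge\phi+\kappa/2$. Thus, at the fixed point $b$, the function $\Phi$ increases by at least $c_1\eta/H$.

\emph{Step 5: the penalty.} If $b=-2$, then $P(b)$ remains zero. Suppose $b>-2$. We first show that
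\begin{equation}
\Pi\,(\tau-b)^2\le8\kappa^2 .
\label{eq:barrier}
\end{equation}
We may assume $\Pi>0$ and $t:=\max T>b$. Maximality gives $\Phi(b_0)\le\phi-\Pi$, so some $s\in[b_0,b)$ has $\Psi_0(s)\le\phi-\Pi$. Let $\nu=(t-b)/(2(t-s))\le1/2$, so that $(1-\nu)t+\nu s=(t+b)/2$. By \eqref{eq:approx} and convexity of $\log S_0$,
\[
\phi-\kappa\le(1-\nu)(\phi+\kappa)+\nu(\phi-\Pi)-\tfrac\nu2(t-s)^2 .
\]
The two nonnegative numbers $\nu\Pi$ and $\nu(t-s)^2/2$ therefore have sum at most $2\kappa$. Their product is at most $\kappa^2$, which proves \eqref{eq:barrier}.

By \eqref{eq:loss}, $Q(b)$ decreases by at most $q=\alpha^2(\tau-b)^2/H$, and $Lq\le1$. Hence $P(b)$ increases by at most
\[
2Lq(\Pi+\eta)\le\frac{2L\delta^2(8\kappa^2+9\eta)}H\le C(c_0^4+L\delta^2)\frac\eta H ,
\]
with $C$ absolute. For $c_0$ small, and then $\eta$ small, this is at most $c_1\eta/(2H)$. So $\Xi$ increases by at least $c_1\eta/(2H)$ per step, and the robot stops within $CH/\eta$ steps.
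\end{proof}

\subsection{Passing a crowd}

Let $r_0=8n$. A state is
\begin{itemize}
\item \emph{crowded} if more than $M/2$ points have $\|y_i\|\le r_0$;
\item \emph{ready} if at most $M/2$ points have $\|y_i\|\le r_0-2$;
\item \emph{admissible} if at most $(1-\frac1{4n})M$ have $\|y_i\|<6$.
\end{itemize}
An uncrowded state is ready, and so is the state that follows it. A ready state is admissible.

\begin{lemma}[Passing]\label{lem:pass}
There is an integer $K\ge\eta^{-4}$, independent of $M$, with $\log K\le C\eta^{-1/4}L^{5/4}$ and the following property. Given a unit vector $g$ and a ready, crowded state, the robot can reach in at most $K$ steps, through admissible states, a state in which more than $M/2$ points have $g\cdot y_i>r_0$.
\end{lemma}

After this maneuver, steps in direction $g$ never lead to a crowded state again.

\begin{proof}
Let $\beta=\arctan\delta$ and $T_s=\eta^{-4(s+1)}$. For integers $a,j\ge0$ we prove the following by induction on $s=a+j$.

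$\mathcal H(a,j)$: \emph{Suppose that the state is ready and crowded, and that at most $(1+j\delta)M/2$ points have $\|y_i\|\le4T_s$. In at most $T_s$ steps, through admissible states, the robot can reach a state in which more than $M/2$ points have $e\cdot y_i>r_0$ and $\|y_i\|\le3T_s$, for some unit vector $e$ with $\angle(e,g)\le\max\{\pi-a\beta,0\}$.}

For $j=0$ the hypotheses are contradictory. Let $a=0$. At least $M/2$ points have norm above $r_0-2$. Hence, for one of the $2n$ signed coordinate vectors $e$, at least $M/(4n)$ points have $e\cdot y_i\ge(r_0-2)/\sqrt n\ge6$. Steps in direction $e$ keep the state admissible. After $\lceil3r_0/\eta\rceil$ of them, all points that were within $r_0$ satisfy the conclusion.

Now let $a,j\ge1$ and $T=T_{s-1}$. Apply $\mathcal H(a-1,j)$. This gives a direction $e$ and a set $B$ with $|B|>M/2$. We are done if $e=g$. Otherwise the robot goes through three phases.
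\begin{enumerate}
\item It takes $\lceil80T/\eta\rceil$ steps in direction $e$. These states are uncrowded. At the end, $e\cdot y_i\ge80T$ and $\|y_i\|\le200T/\eta$ on $B$.
\item It applies Lemma \ref{lem:turn} with $r=10T$. Here $f$ and $\alpha$ are chosen so that $\hat e_1$ is $e$ rotated toward $g$ by $\min\{\beta,\angle(e,g)\}$.
\item It steps in direction $\hat e_1$ until $\hat e_1\cdot y_i>r_0$ on all of $B$.
\end{enumerate}
These phases take at most $CT/\eta^3$ steps. If they meet no crowded state, the conclusion holds with the direction $\hat e_1$.

Otherwise, interrupt them at the first crowded state, which is ready. Throughout phases 2 and 3, more than $\delta M/2$ points of $B$ have norm at least $5T$. Every point of $B$ had norm at most $4T_s$ at the very beginning. The same is true of every point whose norm is now at most $4T$. Hence at most $(1+(j-1)\delta)M/2$ points now have norm at most $4T$, and $\mathcal H(a,j-1)$ finishes the task. The total number of steps is at most $2T+CT/\eta^3\le T_s$.

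Finally, take $a=\lceil\pi/\beta\rceil$, $j=\lceil1/\delta\rceil$ and $K=\lceil T_{a+j}\rceil$.
\end{proof}

\subsection{Combined strategy}

Let the \textbf{nominal system} be a point $\bar p$ with speed at most $1$. Let the obstacles and the reference have speed at most $1-4\eta$, and let $\bar\lambda>0$ be the nominal safety distance.

Starting from $N$, iterate the map $M\mapsto\lfloor(1-\frac1{4n})M\rfloor$ until it reaches zero. Label the values $M_J=N,M_{J-1},\dots,M_0=0$. Then $J\le4n\log N+1$. Put
\[
\Lambda=\lceil5K/\eta\rceil,\qquad \Delta_l=\bar\lambda\Lambda^l .
\]
Each level will treat the level below as an almost exact way of taking a step. The error bound in the next lemma is proportional to the number of nearby obstacles. This is what prevents the loss of speed from accumulating over the levels.

\begin{lemma}[Moves]\label{lem:move}
Let $0\le l\le J$ and let $g$ be a unit vector. Suppose that:

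(i) the number $m$ of obstacles within $4\Delta_l$ of $\bar p$ is at most $M_l$;

(ii) for $1\le j\le l$, at most $M_j/2$ obstacles are within $(r_0-2)\Delta_{j-1}$ of $\bar p$.

Then $\bar p$ can make a causal, polygonal \emph{move of level $l$}, during which it keeps distance $\bar\lambda$ from all obstacles and after which (ii) holds again. The duration and the displacement of the move differ from $\Delta_l$ and $\Delta_lg$ by at most $\eta\Delta_lm/(M_l+1)$.
\end{lemma}

\begin{proof}
For $l=0$, no obstacle is within $4\bar\lambda$, and the robot goes straight for time $\bar\lambda$.

For $l\ge1$, take $\Delta_{l-1}$ as the unit of length and time. Add to the $m$ nearby obstacles $M_l-m$ fictitious stationary ones at distance $10\Lambda$. We play the discrete game with these $M_l$ obstacles, and execute each step by a move of level $l-1$.

By induction, such a move in direction $u$ changes $x_i=\bar p-o_i$ by $u-d_i$, where
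\[
\|d_i\|\le(1-4\eta)(1+\eta)+\eta\le1-\eta .
\]
The vector $d_i$ is known only afterwards, so we feed it to the game one step late, using $0$ in the first step. The points of the game then satisfy $y_i=x_i$ initially and $\|y_i-x_i\|\le1$ after each step. By (ii), the initial state is ready.

The robot takes $\Lambda$ steps in direction $g$. If the state is crowded before one of them or after the last, it inserts the maneuver of Lemma \ref{lem:pass}. This happens at most once. All states are admissible, and the last one is uncrowded.

The total time is at most $(1+\eta)(\Lambda+K)\le3\Lambda/2$. Thus the fictitious obstacles, and the real ones left out of the game, stay at distance at least $\Lambda$. Admissibility therefore gives (i) before every move of level $l-1$, and condition (ii) for $j<l$ is passed from each such move to the next. Since the last state is uncrowded, (ii) holds at the end for $j=l$ as well.

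It remains to bound the error. During consecutive steps in direction $g$, each $g\cdot x_i$ increases by at least $\eta$ per step. So an obstacle is within distance $4$ at the start of at most $K+2(8/\eta+1)\le2K$ steps. The maneuver occurs only if $m>M_l/2$, and it has at most $K$ steps. Using $M_l+1\le3(M_{l-1}+1)$, the total error is at most
\[
\frac{2Km\eta}{M_{l-1}+1}+\frac{2Km}{M_l}\le\frac{5Km}{M_l+1}\le\frac{\eta\Lambda m}{M_l+1}.\qedhere
\]
\end{proof}

\begin{lemma}[Nominal safety and path-following]\label{lem:nominal}
Suppose that $\bar p(0)=p_c(0)$ and that all obstacles start at distance at least $\Delta_J$. Then $\bar p$ can forever keep distance $\bar\lambda$ from the obstacles and stay within $5\Delta_J$ of $p_c$.
\end{lemma}

\begin{proof}
Repeat moves of level $J$, each directed toward the current position of $p_c$ (in any direction if $\bar p=p_c$). Condition (i) always holds. Condition (ii) holds initially and is preserved. A distance $E\le2\Delta_J$ to the reference becomes, after one move, at most
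\[
|E-\Delta_J|+\eta\Delta_J+(1-4\eta)(1+\eta)\Delta_J\le2\Delta_J .
\]
During a move, it grows by less than $3\Delta_J$.
\end{proof}

\section{Robust control}

\subsection{Step 1}

Apply Lemma \ref{lem:nominal} with $\bar\lambda=2\lambda$, with nominal speed $(1-\eps/2)v_m$, and with $\eta$ the smaller of $\eps/8$ and a sufficiently small constant. This is allowed because $(1-\eps)/(1-\eps/2)\le1-\eps/2$. Set $\bar p(t)=p_c(0)$ for $t\le0$, and smooth the result:
\[
\tilde p(t)=\frac1\tau\int_{t-\tau}^t\bar p(s)\,ds,\qquad \tau=\frac\lambda{2v_m}.
\]
Then $\|\tilde p-\bar p\|\le\lambda/2$, $\|\dot{\tilde p}\|\le(1-\eps/2)v_m$ and $\|\ddot{\tilde p}\|\le4v_m^2/\lambda$.

\subsection{Step 2}

Let $e_p=p-\tilde p$, $\beta=\eps v_m/4$, $k_p=2\beta/\lambda$ and $z=(\dot e_p+k_pe_p)/\beta$. For any gain $\mu>0$, apply
\begin{equation}
a=\ddot{\tilde p}-k_p\dot e_p-\frac{\mu z}{1-\|z\|^2}.
\label{eq:control}
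\end{equation}

\begin{theorem}[Controller]\label{th:upper}
For each $n\ge2$ there is $C$ such that the following holds for all $N\ge1$ and $0<\eps<1$. Under Assumption \ref{as:main}, if
\[
R\ge\lambda\,(2N)^{C\eps^{-1/4}\log^{5/4}(2/\eps)},
\]
then \eqref{eq:control} solves Problems \ref{pr:follow} and \ref{pr:safe}, with $\|v\|\le v_m$ and $\|a\|\le5v_m^2/\lambda+\bar a$.
\end{theorem}

\begin{proof}
We have $\beta\dot z=a_d-\mu z/(1-\|z\|^2)$ and $z(0)=0$. The norm of $z$ decreases whenever the last term has norm above $\bar a$. So that term never exceeds $\bar a$ in norm, and $\|z\|$ stays bounded away from $1$.

From $\dot e_p=-k_pe_p+\beta z$ we obtain $\|e_p\|\le\lambda/2$ and $\|\dot e_p\|\le\eps v_m/2$. This gives the bounds on $v$ and $a$, and also $\|p-\bar p\|\le\lambda$. By Lemma \ref{lem:nominal}, the robot is safe and stays within $11\lambda\Lambda^J$ of $p_c$. Finally, $J\le C\log(2N)$ and $\log\Lambda\le C\eps^{-1/4}\log^{5/4}(2/\eps)$.
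\end{proof}

\section{Worst-case obstacles}

We now take the side of the obstacles. Scale time so that their speed limit is $1$. For small $\eps$, the robot has speed at most $1+\eta$, where $\eta=2\eps$. Put
\[
h=\eta^{1/4},\qquad k=2\Big\lfloor\frac1{968h}\Big\rfloor,\qquad \gamma=\frac1{20n}.
\]

\subsection{Reduction to a plane}

Fix a unit vector $g$. Let $p^\perp$ be the projection of $p$ on the hyperplane orthogonal to $g$, and let $s_g(t)$ be its length up to time $t$. Let $\Gamma$ be its arclength parametrization, continued to negative arguments along a ray in that hyperplane. The map
\[
(x,z)\mapsto\Gamma(x)+zg
\]
is $1$-Lipschitz and sends $(s_g(t),g\cdot p(t))$ to $p(t)$. At time $t$ it is known for all $x\le s_g(t)$.

We may therefore steer obstacles in the $(x,z)$-plane, provided that they never get to the right of the robot. In this plane the robot has speed at most $1+\eta$ and never moves to the left.

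A \emph{team} consists of $k$ members and a fictitious \emph{center}. We write $U$ for the horizontal lag of the center behind the robot, and $Y$ for its height above the robot.

\subsection{The relay}

No member can keep up with the robot for long. However, a member that moves upward and comes back gains ground if the team turns upward in the meantime. The robot could exploit predictable turns. We therefore treat each turn as a fair bet, and let a member who loses bet again with higher stakes. This is the classical doubling system, made deterministic by the method of conditional expectations \cite{alon}.

Fix a nominal slope $\theta_*\in[14h,\gamma-14h]$. While the \emph{relay} runs, the center moves at unit speed in the direction $(1,\theta)$, where $\theta=\theta_*+\vartheta$ and initially $\vartheta=0$. The members take turns advancing from offset $(0,0)$ to offset $(h,0)$ relative to the center. The member whose turn it is will be called the \emph{player}, and those who have finished are \emph{winners}. All members except the player copy the velocity of the center. When all $k$ have won, the center jumps by $(h,0)$ and a new cycle begins.

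Write the offset of the player as $(h-\xi,\zeta)$. For $|w|\le h$, it can realize
\[
\dot\zeta=w,\qquad\dot\xi=\theta w+w^2 .
\]
Indeed, its squared speed is then
\[
1+w^2\big(1+(\theta+w)^2-2(1+\theta^2)^{-1/2}\big)\le1 .
\]
Its \emph{debt} $\xi-\theta\zeta$ grows at rate $w^2$, and changes by $-\zeta\Delta\theta$ when the slope changes by $\Delta\theta$.

Let $\alpha_r=2^r h^{3/2}$ and $\tau_r=4^rh^{-2}$, and let $r_*$ be the largest $r$ with $\alpha_r\le h$. A turn consists of rounds $r=0,1,\dots$. Round $r$ starts with $\zeta=0$, with $|\vartheta|\le h$, and with debt $\alpha_r^2\tau_r=16^rh$.
\begin{enumerate}
\item The player uses $w=\alpha_r$ for time $\tau_r$.
\item The slope changes by $+3\alpha_r$ or by $-13\alpha_r$. The first option is always taken when $r=r_*$.
\item The player uses $w=-\alpha_r$ for time $\tau_r$.
\item If $|\vartheta|>h$, it is reset to $0$.
\end{enumerate}
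With the first option, the final debt is zero and the player has won. With the second, the debt is multiplied by $16$ and round $r+1$ follows. Always $|\vartheta|\le14h$, so $0\le\theta\le\gamma$. Also $\xi\ge0$, because $\xi$ is affine in time on each leg and is nonnegative at the ends of the legs. Hence no horizontal offset exceeds $h$.

The relay may be interrupted at any moment and resumed later with the same offsets and slope.

\begin{lemma}[Relay]\label{lem:relay}
The options can be chosen causally so that the following holds, provided that $0\le Y\le3$ whenever the relay runs. On every interval during which it runs without interruption, $U-\theta_*Y$ increases by at most $800h$.
\end{lemma}

\begin{proof}
At constant slope, $U-\theta Y$ grows at rate at most $\eta\sqrt{1+\theta^2}\le2\eta$. Its increase is therefore bounded by that of
\[
\Sigma=2\eta\,(\text{running time})-\sum Y\Delta\theta-h\,(\text{number of jumps}).
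\]
Let $F=\Sigma+3\vartheta^2/h$. A reset does not increase $F$.

Give the two options the probabilities $13/16$ and $3/16$. The change of slope then has mean zero and variance $39\alpha_r^2$. Whatever the value of $Y$ at that moment, the mean increase of $F$ in a round $r<r_*$ is at most
\[
4\eta\tau_r+117\alpha_r^2/h=121\cdot4^rh^2 .
\]
Let $C_r=484\cdot4^rh^2$, so that $121\cdot4^rh^2+\frac3{16}C_{r+1}=C_r$. Then either the first option increases $F$ by at most $C_r$, or the second increases it by at most $C_r-C_{r+1}$. We choose such an option. In round $r_*$ we have $h<2\alpha_r$, and $F$ increases by at most $67\cdot4^rh^2\le C_r$.

At the start of a round $r$, with $j$ members still waiting for their turn, put $F^*=F+C_r+jC_0$. These values are nonincreasing. This includes the start of a new cycle, since the jump lowers $\Sigma$ by $h\ge kC_0$.

At the start of a round, $0\le F^*-\Sigma\le3h+484h+h$. Within the round, $\Sigma$ changes by at most $86h$: the time contributes $4h$, the option $39h$, the reset $42h$ and the jump $h$. Thus $\Sigma$ increases by at most $660h$ on any interval. Replacing $\theta$ by $\theta_*$ costs at most $42h$ at each end.
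\end{proof}

\subsection{Following the robot across scales}

Let $\Theta=10^4h$ and $D=\lfloor\gamma/(2\Theta)\rfloor$. Given $\ell_0>0$, put
\[
\ell_j=2^j\ell_0,\qquad \theta_j=(j+6)\Theta,\qquad 0\le j\le D .
\]
Level $j$ has its own relay, with nominal slope $\theta_j$ and with lengths and times multiplied by $\ell_j$. The position of a member is the center plus the sum of its offsets in all relays. At level $j$, the team acts as follows.
\begin{itemize}
\item Time is divided into slots of length $h\ell_j$. If $U\ge4h\ell_j$ at the start of a slot, relay $j$ runs during the slot. Otherwise the team \emph{dives}: it moves rigidly downward at unit speed.
\item If $Y\ge2\ell_j$ or $Y\le\ell_j/2$ at the end of a slot, the team \emph{parks} relay $j$ and passes to level $j+1$ or $j-1$, respectively. To park, the winners and the player move left by $h\ell_j$ at unit speed, while the center and the other members rest.
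\item On returning to a level $j$ visited before, the team first \emph{unparks} its relay. The winners and the player rest, while the center and the other members move left by $h\ell_j$ at unit speed. This restores the offsets.
\end{itemize}
The team \emph{arrives} when it has parked relay $0$ after finding $Y\le\ell_0/2$.

\begin{lemma}[Shadowing]\label{lem:shadow}
Suppose that a team starts at level $j$ with all members at its center, with $0\le U\le h\ell_j$ and $|Y-\ell_j|\le h\ell_j$. Until it arrives, and as long as $Y<2\ell_D$:

(a) no member is to the right of the robot, $U\ge0$ and $Y>0$;

(b) parking and unparking occupy at most $18hT+2h\ell_D$ of the interval $[0,T]$.

On arrival, at least $k/2$ members are at the center, which is within $2\ell_0$ of the robot.
\end{lemma}

\begin{proof}
A visit to level $j$ begins with $Y=(1+O(h))\ell_j$, and $\ell_j/3\le Y\le3\ell_j$ throughout the visit. A completed visit changes $Y$ by at least $\ell_j/3$, so it lasts at least $\ell_j/9$. This proves (b).

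Members move to the right only while a relay runs. Horizontal offsets are nonpositive in parked relays, and at most $h\ell_j$ in the current one. A running slot starts with $U\ge4h\ell_j$ and contains at most one jump. This proves (a).

To control the lag, define
\[
V_j=U-\theta_jY+\tfrac32\Theta\ell_j .
\]
We claim that $V_j\le0$ at the start of the first slot of each visit to level $j$, and that $V_j\le800h\ell_j$ during all slots of the visit.

During a dive, $U\le6h\ell_j$ and $\theta_jY\ge2\Theta\ell_j$, so $V_j\le0$. The same holds at the initial time. By Lemma \ref{lem:relay}, the first assertion for a visit thus implies the second. For the next visit, use
\[
V_{j+1}-V_j=\Theta\big(\tfrac32\ell_j-Y\big).
\]
When the team passes upward, $V_{j+1}\le V_j-\Theta\ell_j/2$. When it passes downward, $V_{j-1}\le V_j-\Theta\ell_j/4$. In both cases the new function is at most $-1700h\ell_j$. Parking and unparking take time at most $3h\ell_j$ and add at most $9h\ell_j$. This proves the claim.

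On arrival we therefore have $U\le\ell_0$ and $Y\le\ell_0$. Every relay that has been used is parked. So all members are at the center, except for at most $D+1\le k/2$ players.
\end{proof}

\subsection{Cages}

Let $b_1,\dots,b_n$ be an orthonormal basis. Put $j_0=D-\lceil\log_2(2n)\rceil$ and $\chi=2^{1-j_0}$. Then
\begin{equation}
\log(h/\chi)\ge c\,\eps^{-1/4}.
\label{eq:ratio}
\end{equation}

\begin{lemma}[Cage]\label{lem:cage}
Place $k$ members at each of the $2n$ points $q\pm\rho b_i$, and suppose that the robot is within $h\rho$ of $q$. In finite time, $k/2$ members can be brought to a common point within $\chi\rho$ of the robot.
\end{lemma}

\begin{proof}
The team at $q+\rho g$ uses the plane associated with $g$, with the initial ray passing through the projection of $q$. It starts at level $j_0$, with $\ell_{j_0}=\rho$. Then $2\ell_0=\chi\rho$ and $2n\rho\le\ell_D\le4n\rho$.

Suppose that up to time $T$ no team has arrived and all heights are below $2\ell_D$. A running center advances horizontally at speed at least $1-\gamma$. Since $U\ge0$, Lemma \ref{lem:shadow} bounds the running time of each team by
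\[
\frac{s_g(T)}{1-\gamma}+Ch(T+\rho).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_gs_g(T)=2\int_0^T\sum_{i=1}^n\sqrt{\|\dot p\|^2-(b_i\cdot\dot p)^2}\,dt
\]
is at most $2\sqrt{n(n-1)}(1+\eta)T\le(2n-1)(1+\eta)T$. As $(2n-1)/(1-\gamma)\le2n-0.8$, the teams together dive for time at least $0.8T-Ch(T+\rho)$.

The position of the robot cancels in the sum of the $2n$ heights, and a running center rises at speed at most $\gamma$. Hence
\[
\sum_gY_g(T)\le2n\rho-0.7T+Ch(T+\rho)\le3n\rho-T/2 .
\]
All heights are positive. So none reaches $2\ell_D$, and some team arrives by time $6n\rho$.
\end{proof}

\begin{theorem}[Obstacles]\label{th:lower}
For each $n\ge2$ there are $c,\eps_0>0$ such that the following holds. Let $\eps\le\eps_0$, $N\ge1/\eps$ and
\[
R\le\lambda N^{c\eps^{-1/4}} .
\]
Given $q\in\mathbb R^n$, one can place $N$ obstacles at distance at least $2R$ from $q$, and steer them causally at speed at most $(1-\eps)v_m$, so that every robot with speed at most $v_m$ that starts within $R$ of $q$ comes within $\lambda/2$ of one of them.
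\end{theorem}

\begin{proof}
Let $\rho_s=\frac\lambda{2h}(h/\chi)^s$, so that $\chi\rho_{s+1}=h\rho_s$ and $\chi\rho_1=\lambda/2$. Define rigid formations as follows. The formation $\mathcal F_1$ is a single obstacle. The formation $\mathcal F_{s+1}$ has two copies of $\mathcal F_s$ at each of the offsets $\pm\rho_sb_i$.

We claim that $k$ copies of $\mathcal F_s$ at each point $q\pm\rho_sb_i$ defeat any robot within $h\rho_s$ of $q$. For $s=1$ this is Lemma \ref{lem:cage}. For $s+1$, apply that lemma with the copies of $\mathcal F_{s+1}$ as members. It brings $k/2$ of them to a point $q'$ within $h\rho_s$ of the robot. There are then $k$ copies of $\mathcal F_s$ at each point $q'\pm\rho_sb_i$, and induction applies.

This arrangement uses $2nk(4n)^{s-1}$ obstacles, all at distance at least $\rho_s/2\ge2h\rho_s$ from $q$. For small $\eps$ we have $2nk\le\sqrt N$, so we can take $s\ge\log N/(2\log(4n))$. Unused obstacles stay far away. By \eqref{eq:ratio}, $h\rho_s\ge\lambda N^{c\eps^{-1/4}}$ after reducing $c$.
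\end{proof}

\section{Results}

Theorems \ref{th:upper} and \ref{th:lower} together give the following law.

\begin{theorem}[Fourth-root law]\label{th:law}
For each $n\ge2$ there are $c,C,\eps_0>0$ such that, for $\eps\le\eps_0$ and $N\ge1/\eps$,
\[
c\,\eps^{-1/4}\le\frac{\log R^*(N,\eps)}{\log N}\le C\eps^{-1/4}\log^{5/4}\frac1\eps .
\]
\end{theorem}

The lower bound is insensitive to several details of the model.

First, Theorem \ref{th:lower} uses neither the tube, nor the disturbance, nor an acceleration limit. So no barrier function can certify as safe all configurations in which the obstacles are at distance $\lambda N^{c\eps^{-1/4}}$ or more.

Second, a larger initial distance does not help a robot that must stay in a tube of this radius. The obstacles choose a late time $t_1$, travel to their posts around $q=p_c(t_1)$, and begin at that time.

Third, the obstacle trajectories can be taken smooth, and hence differentiable as required in \cite{nunes}. It suffices to convolve them with a smooth causal kernel that displaces them by at most $\lambda/4$.

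\section{Conclusion}

This work determined how much room a speed-limited robot needs in order to follow a path safely among $N$ slightly slower, unpredictable point obstacles. In every fixed dimension $n\ge2$, the required tube radius is polynomial in $N$, with degree $\eps^{-1/4+o(1)}$ as the speed gap $\eps$ tends to zero. The guarantee holds for a disturbed double integrator that measures only the current positions of the obstacles. The constants were not optimized, and it remains open whether the factor $\log^{5/4}(1/\eps)$ can be removed.

\end{document}
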